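# The Price of Data-Free NAS: Tight Worst-Case Exponents for Vanilla Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zen-NAS selects a convolutional architecture without data, by maximizing a proxy for expressivity under an inference budget. We determine how much any method of this kind can guarantee in the worst case. We construct two labelings of one image distribution, each classified without error by a vanilla ReLU convolutional network with $B$ FLOPs. Any single vanilla architecture that can reach 51% accuracy on both, using separate weights, needs $\Omega((B/\log B)^{5/4})$ FLOPs. The exponent is optimal: one explicit architecture with $B^{5/4+o(1)}$ FLOPs reproduces every vanilla network with $B$ FLOPs on bounded inputs. For model size, at a sufficiently large polynomial resolution, the optimal exponent is $2$. It drops to $3/2$ if the selected architecture may use residual blocks. The results concern representation in exact arithmetic, and the hard tasks are synthetic, with exponentially small margins.

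## 1 Introduction

Neural Architecture Search (NAS) is expensive when candidates must be trained. Zen-NAS [1] avoids both training and data. It scores the expressivity of a randomly initialized network on Gaussian noise, and returns the highest-scoring architecture it finds within a budget. The rationale is that on a large dataset the error is mostly bias, and a more expressive architecture has less bias.

This approach would be fully justified if each budget had a most expressive architecture. Improving Zen-NAS would then be a matter of finding a better score. We ask whether such an architecture exists, even approximately. How large must an architecture chosen without data be, if it is to handle every task that some architecture within budget $B$ can handle?

For Boolean circuits the analogous overhead is logarithmic [2]. We show that for vanilla convolutional networks, the family analyzed in [1], it is polynomial, and we find the exponent. The cause is a conflict between depth and width at one resolution. One task needs many thin layers there, while another needs to carry many channels through. An architecture that serves both must be deep and wide in the same place. Most of the proof consists in showing that neither computation can be moved cheaply to another resolution.

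Our contributions are the following.

- **A lower bound for every score.** Two tasks of cost $B$ force any common vanilla architecture to have $\Omega((B/\log B)^{5/4})$ FLOPs, even for 51% accuracy (Theorem 1). The tasks share their images, so the bound also applies to searches that use unlimited unlabeled data.
- **A matching architecture.** An explicit vanilla architecture with $B^{5/4+o(1)}$ FLOPs reproduces all vanilla networks with $B$ FLOPs on bounded inputs (Theorem 2). It needs no search.
- **Model size and residual links.** Against vanilla networks of size $B$, at a large polynomial resolution, the exponent is $2$ for vanilla architectures and $3/2$ for architectures made of ResNet or MobileNet blocks with ReLU (Theorem 3).

These are worst-case statements about real-valued weights. The lower bounds use exponentially small margins, and they do not contradict the success of Zen-NAS on natural images.

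## 2 Related Work

Zen-Score [1] and SynFlow [3] use no data, and NASWOT [4] uses images but no labels. Liu et al. [5] asked whether labels are necessary for NAS and found experimentally that they are not. We show that in the worst case labels save a polynomial factor, while unlabeled images do not change the exponent. Malach and Shalev-Shwartz [6] give an obstruction to NAS based on the hardness of learning juntas. Ours is unconditional and concerns the size of the returned architecture.

The closest expressivity results compare depth with width. Deep networks can oscillate faster than shallow ones of comparable size [7, 8]. Networks narrower than their input are not universal [9]. Vardi, Yehudai and Shamir [10] approximate wide networks by narrow ones, at a cost logarithmic in the inverse error. Wang and Wu [11] show how downsampling and growing channel counts let convolutional networks combine distant pixels. These results do not bound the cost of serving several tasks with one strided architecture. We know of no earlier polynomial lower bound for that problem.

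For upper bounds, the standard device is an enveloping architecture that contains every candidate, as in Yarotsky [12]. Taking the largest depth and width at every resolution gives $O(B^2)$ FLOPs in our setting, after the balancing step of Lemma 1. Theorem 2 lowers this exponent to $5/4$. Valiant's construction [2] uses arbitrary sparse wiring, which is unavailable here.

Several tools are borrowed. The iterated tent map and the counting of linear regions come from [7, 8]. Bounding the Jacobian rank by a layer's dimension is standard; see [13]. Lemma 4 uses a robust form of Odlyzko's bound on sign vectors in a subspace [14]. Evaluating a wide layer in chunks is also standard [10, 15]. The recursion in Algorithm 1 is a weighted form of the universal trees used for parity games [16, 17]. That zero padding reveals position is observed in [18].

## 3 Expressivity of Vanilla Networks under a Budget

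This section fixes the search space and says what it means for one architecture to be as expressive as a whole budget.

### 3.1 Notations

Images have 3 channels and $R\times R$ pixels, where $R=2^S$ and $S\ge1$. Pixels are indexed from $0$, and distances between them are in the sup norm. The $t$-th feature map has $m_t$ channels, with $m_0=3$. Its *spacing* $q_t$ is the product of the first $t$ strides. It has $\nu_t=(R/q_t)^2$ sites, and site $u$ is *located* at pixel $q_tu$. We write $[z]_+=\max(z,0)$. All implied constants are absolute.

### 3.2 Vanilla Convolutional Neural Network

A vanilla network is a nonempty stack of convolutions, each followed by ReLU. Layer $t$ has a bias, zero padding, a centered kernel of odd size $k_t\le7$, and stride 1 or 2. Global average pooling and an affine head produce a scalar $f$. The prediction is $+1$ if $f>0$ and $-1$ otherwise.

An *architecture* specifies everything except the weights. Its depth, its widths and the positions of its strides are unrestricted, subject to $q_t\le R$. The two budgets are
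$$\mathrm{FLOPs}=\sum_t k_t^2m_{t-1}m_t\nu_t,\qquad \mathrm{size}=\sum_t k_t^2m_{t-1}m_t .$$
Batch Normalization at inference time can be merged into the convolutions.

### 3.3 Solving Tasks and Covering a Budget

A *task* is a distribution, with bounded support, on images with labels $\pm1$.

**Definition 1.** An architecture *solves* a task if some choice of its weights has error $0$. It *weakly solves* the task if some choice has error at most $0.49$.

**Definition 2.** An architecture *covers* a budget $B$ if, for every vanilla network $f$ within that budget and every bounded set of images, some choice of its weights agrees with $f$ on that set.

Our lower bounds hold against the weak requirement of Definition 1. Our upper bounds meet the strong requirement of Definition 2.

## 4 The Price of Data-Free Search in FLOPs

We first describe the two conflicting tasks and state the lower bound. We then give the architecture that matches it.

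### 4.1 One Image Distribution, Two Tasks

The parameters are powers of two $w,d,b$ and an integer $\ell\ge1$. With $n=b^2$, they satisfy
$$w\le R/8,\qquad d\ge2,\qquad db\le R/4,\qquad 4\log_2n\le\ell\le\min(R,n/2).$$
Let $\epsilon=2^{-3R^3}$. Let $T(z)=2[z]_+-4[z-\tfrac12]_+$ be the tent map and $T^\ell$ its $\ell$-th iterate. All variables drawn below are independent, and pixels not mentioned are zero.

**Channel 1.** Every pixel $x(i,j)$ with $i\ge1$ is uniform on $[0,1]$. For $0\le v<w$, pixel $(0,v)$ holds a uniform bit $\beta_v\in\{0,1\}$. Pixel $(0,R/2)$ holds a number $y_1$.

**Channel 2.** For $u\in\{0,\dots,b-1\}^2$, draw $a_u$ and $z_u$ uniformly from $[0,1]$. Pixel $du$ holds $a_u$, and pixel $du+(0,d/2)$ holds $a_u+\epsilon z_u$.

**Channel 3.** Pixel $(R/2,0)$ holds a number $y_2$.

Define
$$F_1=\sum_{v<w}\bigl|x(R/2,\,R/2+v)-\beta_v\bigr|,\qquad F_2=2^{-\ell}\sum_uT^\ell(z_u).$$
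Draw uniform signs $s_1,s_2$ and set $y_i=F_i+s_i\epsilon$. The *wide task* has label $s_1$, and the *deep task* has label $s_2$.

The wide task is solved by a network of depth $O(\log R)$ that doubles its channels, up to $O(w)$, whenever it halves the resolution. The deep task is solved by a network with $O(1)$ channels and about $\ell$ layers at spacing $d$.

### 4.2 A Lower Bound for Every Score

**Theorem 1.** *Let $S$ be a sufficiently large multiple of 4. Take $w=R/8$, $d=R^{1/4}$, $b=R^{3/4}/4$ and $\ell=S\sqrt R$. Each of the two tasks is solved by a vanilla architecture with $O(R^2\log R)$ FLOPs. Every vanilla architecture that weakly solves both has $\Omega(R^{5/2})$ FLOPs.*

The proof is in Appendix B. It has three steps.

1. A layer with a small receptive field cannot tell which image row the wide task will ask about. It must carry many rows, and so costs $\Omega(R^2)$.
2. If there are few such layers, the receptive field can only become large through heavy downsampling.
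3. The deep task needs $\Omega(\sqrt R)$ layers before the feature map first shrinks to $n/2$ numbers. After heavy downsampling, holding that many numbers is expensive.

A search that sees no labels has the same output distribution on both tasks. Suppose it returns vanilla architectures with $o(R^{5/2})$ FLOPs. Then on one of the tasks, with probability at least $1/2$, no weights for its output reach 51% accuracy. This holds for Zen-Score and for any label-free replacement, however much computation it uses.

### 4.3 A Matching Architecture

Our architecture has at most four phases, each at one resolution. Within a phase, the widths follow a recursive profile that accommodates both long thin stretches and short wide ones. Between phases, the state passes through only $\Theta(B^{1/8})$ channels.

> **Algorithm 1: PROFILE$(r,C)$**
>
> 1. Set $\lambda=2^{\lceil\sqrt{\log_2C}\rceil}$ and $W_i=r\lambda^i$. Let $h\ge0$ be least with $W_h\ge\sqrt C$.
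> 2. Let $U_i(c)$ be the empty sequence if $i>h$ or $c<W_i^2$. Otherwise let it be the concatenation
> $$U_i(c/2),\ W_i,\ U_{i+1}(c),\ W_i,\ U_i(c/2).$$
> 3. Return the concatenation $U_h(\lambda^2C),\ U_{h-1}(\lambda^2C),\ \dots,\ U_0(\lambda^2C)$.

> **Algorithm 2: COVER$(R,B)$**
>
> Here $C_1$ and $C_2$ are sufficiently large absolute constants.
>
> 1. Let $P\ge4$ be the least power of 4 with $P^4\ge C_1B$. Set $r=\sqrt P$.
> 2. For $N=P^3,P^2,P,1$, skipping any $N>R^2$:
>    - append stride-2 layers, each quadrupling the channels, until $N$ sites remain;
>    - append stride-1 layers with widths PROFILE$(r,\,C_2P^5/N)$.
> 3. Double all hidden widths, use $7\times7$ kernels, and add the pooling and the head.

**Theorem 2.** *For every $B\ge3R^2/4$, the vanilla architecture COVER$(R,B)$ covers the FLOPs budget $B$. It has at most $B^{5/4}\,2^{O(\sqrt{\log B}\,\log\log B)}$ FLOPs.*

No vanilla network has fewer than $3R^2/4$ FLOPs, so the condition on $B$ is no restriction. The proof is in Appendix C. A wide network cannot simply be stopped at the narrow end of a phase. Each phase therefore keeps simulating after the simulated network has moved to coarser resolutions, until its state is small enough to pass through.

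## 5 Model Size and Residual Links

The experiments in [1] also constrain model size, and they search over ResNet and MobileNet blocks. We define a *block* as a chain of at most six convolutions, full or depth-wise, of which at most one has stride 2. A shortcut, either the identity or one convolution, may be added to its output. A ReLU may follow any convolution and the sum. Kernels are as in Section 3.2.

A *block architecture* is a sequence of blocks followed by pooling and a head. Its size is its number of kernel weights. Squeeze-and-excitation modules are not included.

**Theorem 3.**

*(a) Let $w$ be a sufficiently large power of two. Take $R=w^{18}$, $d=w^6$, $b=w^7$ and $\ell=w^2$. Each of the two tasks is solved by a vanilla architecture of size $O(w^2\log w)$. An architecture that weakly solves both has size $\Omega(w^4/\log w)$ if it is vanilla, and $\Omega(w^3/\log w)$ if it is a block architecture.*

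*(b) For every $R$ and every $B\ge\log_2R$, the size budget $B$ is covered by a vanilla architecture of size $O(B^2\log R)$, and by a block architecture of size $O(B^{3/2}\log R)$.*

The proof is in Appendix D. Zen-Score discards residual links, on the view that they matter little for representation power. For covering a budget, they change the exponent.

The table collects the results. In every row the competitors are vanilla networks within budget $B$, and the lower bound holds at a suitable resolution polynomial in $B$.

| Budget | Returned architecture | Needed without labels | Sufficient without data |
|---|---|---|---|
| FLOPs | vanilla | $\Omega(B^{5/4}/\log^{5/4}B)$ | $B^{5/4+o(1)}$ |
| size | vanilla | $\Omega(B^2/\log^3B)$ | $O(B^2\log R)$ |
| size | blocks | $\Omega(B^{3/2}/\log^{5/2}B)$ | $O(B^{3/2}\log R)$ |

## 6 Conclusion

In the worst case, a budget contains no vanilla architecture that is close to being the most expressive. A search without labels must exceed the budget polynomially to protect against just two tasks. Up to a subpolynomial factor, the same excess protects against all of them. We leave open the FLOPs exponent for block architectures, and all three exponents for tasks with inverse-polynomial margins.

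## References

[1] M. Lin, P. Wang, Z. Sun, H. Chen, X. Sun, Q. Qian, H. Li, R. Jin. Zen-NAS: A zero-shot NAS for high-performance image recognition. ICCV 2021.

[2] L. Valiant. Universal circuits (preliminary report). STOC 1976.

[3] H. Tanaka, D. Kunin, D. Yamins, S. Ganguli. Pruning neural networks without any data by iteratively conserving synaptic flow. NeurIPS 2020.

[4] J. Mellor, J. Turner, A. Storkey, E. Crowley. Neural architecture search without training. ICML 2021.

[5] C. Liu et al. Are labels necessary for neural architecture search? ECCV 2020.

[6] E. Malach, S. Shalev-Shwartz. Computational separation between convolutional and fully-connected networks. arXiv:2010.01369.

[7] M. Telgarsky. Benefits of depth in neural networks. COLT 2016.

[8] G. Montúfar, R. Pascanu, K. Cho, Y. Bengio. On the number of linear regions of deep neural networks. NeurIPS 2014.

[9] Z. Lu, H. Pu, F. Wang, Z. Hu, L. Wang. The expressive power of neural networks: A view from the width. NeurIPS 2017.

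[10] G. Vardi, G. Yehudai, O. Shamir. Width is less important than depth in ReLU neural networks. arXiv:2202.03841.

[11] Z. Wang, L. Wu. Theoretical analysis of inductive biases in deep convolutional networks. arXiv:2305.08404.

[12] D. Yarotsky. Error bounds for approximations with deep ReLU networks. arXiv:1610.01145.

[13] A. Jacot. Implicit bias of large depth networks: A notion of rank for nonlinear functions. ICLR 2023.

[14] A. Odlyzko. On subspaces spanned by random selections of ±1 vectors. J. Combin. Theory Ser. A, 1988.

[15] J. Stier. Trading width for depth: Exact and approximate serialization of shallow neural networks into deep narrow networks, with an extension to convolutional architectures. arXiv:2612.05557.

[16] M. Jurdziński, R. Lazić. Succinct progress measures for solving parity games. LICS 2017.

[17] W. Czerwiński et al. Universal trees grow inside separating automata: Quasi-polynomial lower bounds for parity games. SODA 2019.

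[18] O. Kayhan, J. van Gemert. On translation invariance in CNNs: Convolutional layers can exploit absolute spatial location. CVPR 2020.

## A A Normal Form

A *program* is a stack of convolutions as in Section 3.2, with two changes. Each channel may be either linear or followed by ReLU. The last map has one channel and one site, and is the output. The *shape* of a program is its list of widths and strides. Define
$$\mathrm{cost}=\sum_{t\ge0}m_t^2\nu_t,\qquad \mathrm{mass}=\sum_{t\ge0}m_t^2 .$$
More generally, the mass of a sequence is its sum of squares.

A map with $e^2N$ sites is *packed* on $N$ sites if each of these holds the entries of one $e\times e$ square, in a fixed order. A stride-2 layer that quadruples the channels performs one step of packing. If the input and output of a layer are packed on the same grid, the layer is a zero-padded stride-1 convolution on that grid, of kernel size at most 7.

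**Lemma 1.**

*(a) Every vanilla network is computed by a program of cost $O(\mathrm{FLOPs})$ and mass $O(\mathrm{size}+S)$, whose shape depends only on the architecture.*

*(b) Every program is computed by the vanilla architecture with the same strides, doubled hidden widths and $7\times7$ kernels. That architecture has $O(\mathrm{cost})$ FLOPs and size $O(\mathrm{mass})$.*

*Proof.* For (b), store each pre-activation $z$ as $([z]_+,[-z]_+)$, and use $2m_{t-1}m_t\le m_{t-1}^2+m_t^2$.

For (a), evaluate the head at every site in one linear channel, then average by stride-2 layers. The result satisfies
$$\sum m_{t-1}m_t\nu_t=O(\mathrm{FLOPs}),\qquad \sum m_{t-1}m_t=O(\mathrm{size}+S).$$
The input contributes $9R^2=O(\mathrm{FLOPs})$ to the cost.

Call an interior map $t$ a *peak* if $m_t>c:=\max(m_{t-1},m_{t+1})$. Any other interior map has $m_t^2\le m_{t-1}m_t+m_tm_{t+1}$. Since $\nu_t\le4\nu_{t+1}$, these maps meet both bounds.

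Peaks are never adjacent, so we remove them separately. Pack map $t-1$ on the grid of map $t+1$, which takes at most $16c$ channels. On this grid map $t$ has at most $4m_t$ channels. Compute them $c$ at a time, carrying the packed input and a running sum of their contributions to layer $t+1$. Apply that layer's activation at the end.

This takes $O(m_t/c)$ layers of width $O(c)$, with mass $O(m_tc)$ and cost $O(m_tc\,\nu_{t+1})$. Summing over peaks proves (a). ∎

## B Proof of Theorem 1

### B.1 Programs for the Two Tasks

For the wide task, at spacing $q$ let each site hold the $\min(q,w)$ pixels of channel 1 that start at its location and run along the row. One stride-2 layer passes from $q$ to $2q$. At spacing $R/2$, the sites $(0,0)$, $(0,1)$ and $(1,1)$ hold the bits, $y_1$, and the pixels appearing in $F_1$. Two more layers output $y_1-F_1=s_1\epsilon$. This program has
$$\mathrm{cost}=O(R^2S),\qquad \mathrm{mass}=O(w^2S).\tag{1}$$

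For the deep task, subsample channels 2 and 3 to spacing $d/2$. A stride-2 layer then computes $z_u$ at site $u$ by a scaled difference, gives zero at the remaining sites, and keeps $y_2$. Apply $T$ in $\ell$ layers and sum over the sites to output $y_2-F_2=s_2\epsilon$. This program has
$$\mathrm{cost}=O(R^2+\ell R^2/d^2),\qquad \mathrm{mass}=O(\ell+S).\tag{2}$$

### B.2 Useful Lemmas

In this subsection $R$ is large and the task parameters are any that Section 4.1 allows. Programs have at most $R^3$ neurons, a neuron being one entry of a map $t\ge1$.

Put $\rho_t=3\sum_{s<t}q_s$. A neuron of map $t$ is computed from neurons, pixels and padding entries located within distance $\rho_t$ of it. The pixels within that distance form its *field*.

The *pattern* of an image records which ReLU neurons have positive input. The images with a given pattern in the first $t$ layers form a convex set. On it, those layers agree with the affine map obtained by freezing the pattern.

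Fix task $i$. Let $\zeta$ be the vector of uniform pixels of channel 1 if $i=1$, and let $\zeta=z$ if $i=2$. Let $\omega$ collect all the independent variables other than $\zeta$ and $s_i$. Given $\omega$, the vector $\zeta$ is uniform on a unit cube, and the image is an affine function of $(\zeta,y_i)$.

We treat $y=y_i$ as a free real variable. Let $J_t(\zeta,y)$ be the Jacobian of map $t$ with respect to $\zeta$, with the pattern frozen at $(\zeta,y)$. Put $\eta=1/(2R^2)$, and define the event

> $\mathcal G$: there is $y\in\mathbb R$ such that, for every $t$, the gradient $\nabla F_i(\zeta)$ is within sup-distance $\eta$ of the row space of $J_t(\zeta,y)$.

**Lemma 2.** *If a program has error at most $0.49$ on task $i$, then $\mathbb P(\mathcal G)\ge0.01$.*

*Proof.* Write $F=F_i$, and let $f$ be the output. With probability at least $0.02$ over $(\omega,\zeta)$, the program is correct for both values of $s_i$. In that case
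$$f(\zeta,F-\epsilon)\le0<f(\zeta,F+\epsilon).$$
Let $y^*$ be the largest zero of $f(\zeta,\cdot)$ in $[F-\epsilon,F+\epsilon]$. Immediately to its right the pattern is a constant $\pi$. Write the frozen output for $\pi$ as $\langle g,\zeta\rangle+g_0y+g_1$. It vanishes at $y^*$ and is positive just after, so $g_0>0$ and
$$\bigl|F(\zeta)+(\langle g,\zeta\rangle+g_1)/g_0\bigr|\le\epsilon.\tag{3}$$

By the chain rule, $g$ lies in the row space of every $J_t$ for the pattern $\pi$. So $\mathcal G$ holds unless $\|\nabla F+g/g_0\|_\infty>\eta$.

Fix $\omega$, a pattern and an affine piece of $F$ for which this last inequality holds. Integrating along a coordinate that witnesses it shows that (3) has probability at most $2\epsilon/\eta$ on that piece. There are at most $2^{R^3}$ patterns and at most $2^{n\ell}\le2^{R^3}$ pieces. The exceptional probability is therefore at most $4R^22^{-R^3}\le0.01$. ∎

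**Lemma 3.** *If a program has error at most $0.49$ on the wide task, then every map with $\rho_t\le R/16$ has $m_t\ge\min(q_t,w)/12800$.*

*Proof.* Write $q=q_t$. Let $\Gamma$ be the segment of $w$ uniform pixels appearing in $F_1$. Put
$$Q=[R/2,\,5R/8)^2,\qquad \mathcal T=\bigl(q\mathbb Z\times\max(q,w)\mathbb Z\bigr)\cap[0,R/8)^2 .$$
The segments $\Gamma+\tau$, for $\tau\in\mathcal T$, are disjoint subsets of $Q$. Also $|\mathcal T|\ge R^2/(64\,q\max(q,w))$.

For a set $A$ of uniform pixels, keep the columns of $J_t$ indexed by $A$. Let $\Pi_A$ be the orthogonal projector onto the row space of this submatrix.

If $A=Q-\tau$, the submatrix is determined by entries located within $2\rho_t\le R/8$ of $A$. These lie in $(R/4,3R/4)^2$. In that square there is no padding, channel 1 is i.i.d., and the other channels vanish. Hence $\Pi_{Q-\tau}$ does not depend on $y$ or $\omega$. Moreover, $\tau$ is a multiple of every spacing up to layer $t$. So $\Pi_{Q-\tau}$, with its indices shifted by $\tau$, has the same law as $\Pi_Q$.

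The gradient $\xi=\nabla F_1$ has entries $1-2\beta_v$ on $\Gamma$ and is zero elsewhere. On $\mathcal G$, its restriction to $Q-\tau$ is within Euclidean distance $R\eta\le1/2$ of the range of $\Pi_{Q-\tau}$. Then $\|\Pi_{Q-\tau}\xi\|^2\ge w/2$.

The signs of $\xi$ are independent, uniform, and independent of the projector. By Lemma 2,
$$\mathbb E\sum_{p\in\Gamma+\tau}(\Pi_Q)_{pp}=\mathbb E\sum_{p\in\Gamma}(\Pi_{Q-\tau})_{pp}=\mathbb E\|\Pi_{Q-\tau}\xi\|^2\ge\frac w{200}.$$
Summing over $\tau$ gives
$$\frac{m_tR^2}{q^2}\ \ge\ \mathbb E\operatorname{tr}\Pi_Q\ \ge\ \frac{R^2w}{12800\,q\max(q,w)},$$
which is the claim. ∎

**Lemma 4.** *Consider the deep task. Fix $t$, and fix $\omega$ with $\mathbb P(\mathcal G\mid\omega)\ge0.005$. Suppose that:*

1. *$J_t(z,y)$ has rank at most $n/2$ on $[0,1]^n\times\mathbb R$;*
2. *for every $u$ and all values of the other coordinates of $z$, the strip $[0,1]\times\mathbb R$ of pairs $(z_u,y)$ is a union of at most $K$ convex sets, on each of which $J_t$ is constant.*

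*Then $K\ge2^{3\ell/4}/1000$.*

*Proof.* We first show that a subspace $V\subset\mathbb R^n$ of dimension $k\le n/2$ is within sup-distance $\eta$ of at most $2^k$ sign vectors. This is clear for $k=0$. Otherwise, take a basis matrix of $V$ and a set $I$ of $k$ coordinates whose minor is largest in absolute value. Cramer's rule gives $\|v\|_\infty\le k\|v_I\|_\infty$ for $v\in V$. Two sign vectors near $V$ that agree on $I$ thus differ by at most $2\eta(1+k)<2$, so they are equal.

Next, split $[0,1)$ into half-open intervals of length $2^{1-\ell}$. On each of them, $2^{-\ell}T^\ell$ has slope $+1$ on the first half and $-1$ on the second. Draw $z$ uniformly, and obtain $z'$ by resampling each coordinate uniformly in its interval. Then $z'$ is uniform, and $\nabla F_2(z')$ is a uniform sign vector independent of $z$.

Let $\mathcal J(z)=\{J_t(z,y):y\in\mathbb R\}$, a set of at most $K$ matrices. Each convex set in condition 2 projects to an interval of values of $z_u$. So, along a coordinate line, $\mathcal J$ can change only at $2K$ points, which depend only on the other coordinates.

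Pass from $z$ to $z'$ one coordinate at a time. A step can change $\mathcal J$ only if the resampled interval contains one of those points. This has probability at most $4K2^{-\ell}$.

If $\mathcal J(z')=\mathcal J(z)$ and $\mathcal G$ holds at $z'$, then $\nabla F_2(z')$ is near one of at most $K$ subspaces determined by $z$. Hence
$$0.005\le4nK2^{-\ell}+K2^{-n/2}\le5K2^{-3\ell/4},$$
where the last step uses $4\log_2n\le\ell\le n/2$. ∎

### B.3 Completing the Proof

With the parameters of Theorem 1, both (1) and (2) give cost $O(R^2S)$. Lemma 1(b) proves the first claim.

For the second, by Lemma 1(a) it suffices to consider a shape of cost $PR^2$ that weakly solves both tasks, and to show $P=\Omega(\sqrt R)$. We have $P\ge9$ and may assume $P\le\sqrt R$. There are then at most $R^3$ neurons.

Let $t_0$ be the last index with $\rho_{t_0}\le R/16$. It is not the final index, since the last stride-2 layer adds $3R/2$ to $\rho$. For $t\le t_0$, Lemma 3 gives $m_t=\Omega(q_t)$, so $m_t^2\nu_t=\Omega(R^2)$. Therefore $t_0=O(P)$. Since
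$$R/16<\rho_{t_0+1}\le3(t_0+1)\,q_{t_0},$$
we also have $\nu_t=O(P^2)$ for all $t\ge t_0$.

Let $t_1$ be the first index with $m_t\nu_t\le n/2$, where $n=R^{3/2}/16$. It exists because the output is a scalar. Every map with $t_0<t<t_1$ has cost $(m_t\nu_t)^2/\nu_t=\Omega(R^3/P^2)$. Consequently
$$t_1=O(P+P^3/R)=O(P).$$

A family of $j$ affine functions on a plane has at most $(j+1)^2$ positivity patterns. Applying this layer by layer, the first $t_1$ layers have at most $K=(R^3+1)^{2t_1}$ patterns on any strip in Lemma 4. The rank of $J_{t_1}$ is at most $n/2$, and Lemma 2 supplies a suitable $\omega$.

Lemma 4 now gives $t_1=\Omega(\ell/S)=\Omega(\sqrt R)$. Hence $P=\Omega(\sqrt R)$. ∎

## C Proof of Theorem 2

### C.1 The Width Profile

To *stretch* a sequence is to replace each term by one or more consecutive copies. For a program, this amounts to inserting identity layers.

**Lemma 5.** *Let $r\ge1$ be an integer and $C\ge\max(r^2,4)$. Let $x$ be a sequence of integers, all at least $r$, that ends in $r$ and has mass at most $C$. Then $x$ can be stretched to the length of PROFILE$(r,C)$ so that it is termwise at most the profile. The profile ends in $r$ and has mass $C\,2^{O(\sqrt{\log C}\log\log C)}$.*

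*Proof.* Round each term up to the next $W_i$. The mass becomes at most $c_0=\lambda^2C$. Say that a sequence *fits* in $U$ if some stretching of it is termwise at most a contiguous part of $U$.

We claim that a sequence with terms in $\{W_i,\dots,W_h\}$ and mass at most $c$ fits in $U_i(c)$. We follow the recursion. If $i>h$ or $c<W_i^2$, the sequence is empty.

Otherwise, mark the last occurrence of $W_i$ preceded by mass at most $c/2$, and the first occurrence preceded by mass greater than $c/2$, when these exist. This writes the sequence as
$$x',\ W_i,\ x'',\ W_i,\ x''',$$
where the first two or the last two parts may be absent. The parts $x'$ and $x'''$ have mass at most $c/2$, and $x''$ contains no $W_i$. By induction they fit in the three recursive parts of $U_i(c)$. Every term of $U_i(c)$ is at least $W_i$, so stretching the marked terms fills the gaps. This proves the claim.

Now cut $x$ before each new strict running minimum. A piece starting with $W_i$ has all its terms at least $W_i$, so it fits in $U_i(c_0)$. Fill the gap before each piece by stretching its first term. Fill the final gap by stretching the last term, $r$.

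For the mass, let $g_i(c)$ be the mass of $U_i(c)$ divided by $c$. Then
$$g_i(c)\le g_i(c/2)+2+g_{i+1}(c),$$
and $g_i(c)=0$ for $c<1$. With $k=\log_2c_0+1$ and $G_i=\sup_{c\le c_0}g_i(c)$, we get $G_i\le k(2+G_{i+1})$. Thus $G_i\le(3k)^{h+1}$. The profile has mass at most $(h+1)\lambda^2C(3k)^{h+1}$, and $h=O(\sqrt{\log C})$. Finally, every nonempty $U_0(c)$ ends in $W_0=r$. ∎

### C.2 Dividing the Simulation into Phases

By Lemma 1(a), a network within budget $B$ is computed by a program with
$$\sum_tm_t^2\nu_t\le P^4.\tag{4}$$
Call this program the *guest*. The *host* is the stack built in step 2 of Algorithm 2, with linear channels allowed. Step 3 converts it to a vanilla architecture as in Lemma 1(b).

The phase on $N$ sites starts with a packed guest map satisfying $N\le\nu_t\le NP$. This holds for the first phase, because $R^2\le P^4$.

For $N>1$, the phase stops at the first guest map, from the current one onward, with
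$$\nu_t\le N\quad\text{and}\quad m_t\nu_t\le rN.\tag{5}$$
The guest visits every resolution, and (4) gives $m_t\nu_t\le P^2\sqrt{\nu_t}$. It follows that:

- for $N=P^3$, any map with $\nu_t=N$ satisfies (5);
- for $N=P^2$, any map with $\nu_t=P$ satisfies (5);
- for $N=P$, the final map satisfies (5).

So the stopping map has $N/P\le\nu_t\le N$, as the next phase requires. The phase $N=1$ runs to the end of the guest.

We show that each phase can be carried out by stride-1 layers of total mass $O(P^5/N)$, with all widths at least $r$ and the last equal to $r$. Lemma 5 then places these layers in the profile.

### C.3 Simulating One Phase

**Guest maps with $\nu_t\ge N$.** Store each such map packed, using $\max(r,\,m_t\nu_t/N)$ channels. Each guest layer takes one host layer. By (4) there are at most $P^4/N$ such maps. Since $\nu_t\le NP$, their total mass is at most
$$r^2\,\frac{P^4}N+\frac{NP}{N^2}\sum_tm_t^2\nu_t\le\frac{2P^5}N .$$
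This settles $N=P^3$ and $N=1$. Assume from now on that $N\in\{P^2,P\}$ and that the phase continues to maps with $\nu_t<N$.

**Position masks.** At the last guest map with $\nu_t=N$, compute the indicators of the sublattices $e\mathbb Z^2$, for $e=2,4,\dots,\sqrt P$.

A constant channel minus its zero-padded shift is the indicator of column 0. Repeatedly shifting a channel, and adding this indicator when wanted, writes any 0/1 column pattern in $\sqrt N$ layers. Do the same for rows, and combine a row pattern $\mu$ and a column pattern $\mu'$ as $[\mu+\mu'-1]_+$.

This uses $O(\log P)=O(r)$ extra channels. Both $r$ and the width of the carried map are at most $P^2/\sqrt N$. The mass is therefore $O(\sqrt N\cdot P^4/N)$, which is $O(P^5/N)$ because $N\le P^2$. The masks are carried for the rest of the phase.

**Guest maps with $\nu_t<N$.** Put $e_t=\sqrt{N/\nu_t}$. We store guest site $u$ *spread* over the host square $e_tu+[0,e_t)^2$, in a fixed order, using $c_t=\lceil m_t/e_t^2\rceil$ channels. For $e_t=1$ this agrees with packing.

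Consider guest layer $t$. Write $e=e_t$ and $c=\max(c_{t-1},c_t)$. Map $t-1$ fails (5), so $m_{t-1}>re_{t-1}^2$. As $e_{t-1}\ge e/2$, we obtain
$$c\ge r,\qquad ce^2=O(m_{t-1}+m_t).\tag{6}$$
The inputs of guest site $u$ are stored in $eu+[-3e,4e)^2$. The layer is simulated in three steps.

1. *Gather.* For $\delta=2e,e,\dots,1$, replace the current channels by four copies, read at the offsets $\{0,\delta\}^2$. This takes $\delta$ layers of width $c(4e/\delta)^2$. Afterwards each site holds all entries at offsets in $[0,4e)^2$. Do this in parallel for the four choices of signs of the offsets. Within each choice the shifts are monotone in each coordinate, so the gathered values are exactly those of the stored map extended by zero.

2. *Evaluate and mask.* A $1\times1$ layer computes the guest outputs at the sites $eu$. Set all other sites to zero with the mask $\mu$ of $e\mathbb Z^2$, using
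$$\mu z=[z-H(1-\mu)]_+-[-z-H(1-\mu)]_+ .$$
Here $H$ bounds $|z|$ on the given bounded set of images. Pad the result to $ce^2$ channels.

3. *Spread.* For $\delta=1,2,\dots,e/2$, split the channels into four groups, shift them by the four vectors in $\{0,\delta\}^2$, and add them. The shifted groups have disjoint supports. This takes $\delta$ layers of width at most $c(e/\delta)^2$. With a suitable ordering of the channels, the result is the spread form of map $t$.

The long shifts occur where the layers are thin. The mass of the three steps is therefore
$$O\Bigl(\sum_\delta\delta\,c^2(e/\delta)^4\Bigr)=O(c^2e^4)=O(m_{t-1}^2+m_t^2).$$
By (6), carrying the masks changes only the constant. All guest maps in the phase have $\nu_t\ge N/P$, so (4) bounds the total mass by $O(P^5/N)$.

**End of the phase.** By (5), the stopping map occupies at most $r$ channels. Drop the masks and copy it into a layer of width $r$.

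The following stride-2 layers pack the host map on $N/P$ sites. Since $\nu_t\ge N/P$, the square of each guest site lies inside one new host site. After unused channels are dropped, the guest map is packed, as the next phase requires. After the last phase, the head reads off the guest's output.

### C.4 Counting FLOPs

By Lemma 5, the profile on $N$ sites has cost $P^5\,2^{O(\sqrt{\log P}\log\log P)}$.

The packing layers after that phase each hold $rN$ numbers on at least $N/P$ sites. Their costs form a geometric series with sum $O(r^2NP)=O(P^5)$.

If the first phase has $N$ sites, the initial packing layers each hold $3R^2\le3NP$ numbers on at least $N$ sites. They cost $O(NP^2)=O(P^5)$.

Since $P=O(B^{1/4})$, the theorem follows. ∎

## D Proof of Theorem 3

### D.1 Lower Bounds

Here $S=18\log_2w$ and $n=w^{14}$. By (1), (2) and Lemma 1(b), each task is solved at size $O(w^2\log w)$.

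**Lemma 6.** *With the parameters of Theorem 3(a), a shape with $\sum_tm_t\le w^4$ that weakly solves both tasks has $\Omega(w^2/\log w)$ layers of width $\Omega(w)$.*

*Proof.* The shape has at most $w^4$ layers and at most $R^3$ neurons. In particular, $\rho_t\le3w^4q_t$.

Let $t_1$ be the first layer of spacing $w^{13}$. Call a layer *early* if $q_t<w$. Call the other layers up to $t_1$ *middle*, and let $D$ be their number. Since $\rho_{t_1}\le3w^{17}\le R/16$, Lemma 3 shows that every middle layer has width $\Omega(w)$. It remains to bound $D$, using the deep task.

Call a neuron in the first $t_1$ layers *clean* if its field misses the pixel holding $y_2$. The neurons feeding a clean neuron are clean. The pixels depending on $z$ lie in $[0,w^{13})^2$, and every neuron whose field meets this square is clean. So $J_{t_1}$ is determined by the pattern of the clean neurons, which does not depend on $y$.

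At most $(3w^4+1)^2$ sites of map $t_1$ have a field that meets the square. Hence
$$\operatorname{rank}J_{t_1}\le w^4(3w^4+1)^2\le n/2 .$$

The field of an early neuron has diameter at most $3w^5<d/2$. It therefore contains at most one of the $2n$ pixels used in channel 2.

Fix channel 1. For each $u$, vary pixel $du+(0,d/2)$ of channel 2 while keeping the rest of channels 2 and 3 at zero. The pattern changes at no more than $2^{R^3}$ values of this pixel, and these values do not depend on $a$. Except with probability $n2^{R^3}\epsilon\le0.005$, no interval $[a_u,a_u+\epsilon]$ contains one of its exceptional values. In that case the pattern of the clean early neurons is the same for all $z$.

By Lemma 2, some $\omega$ has this property and also satisfies $\mathbb P(\mathcal G\mid\omega)\ge0.005$. For this $\omega$, the clean early neurons are affine in $z$. Along a coordinate line, the clean neurons of each middle layer split each existing interval into at most $R^3+1$ intervals.

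So Lemma 4 applies with $K=(R^3+1)^D$. It gives $D=\Omega(\ell/S)=\Omega(w^2/\log w)$. ∎

A vanilla architecture that weakly solves both tasks gives, by Lemma 1(a), a shape of mass $O(\mathrm{size}+S)$ that does so too. Either this mass exceeds $w^4$, or Lemma 6 applies and the mass is $\Omega(w^4/\log w)$.

A block becomes $O(1)$ program layers if we carry its shortcut in extra channels. The width of each such layer is at most a constant times the number of weights in the block. Treating the head as in Lemma 1, a block architecture thus gives a shape with $\sum_tm_t=O(\mathrm{size}+S)$. Either this sum exceeds $w^4$, or Lemma 6 shows that it is $\Omega(w^3/\log w)$. This proves (a).

### D.2 Upper Bounds

By Lemma 1, a vanilla network of size at most $B$ is computed by a vanilla network that ends on one site and has $\sum_tm_t^2=O(B)$. This network has $O(B)$ layers, $O(B)$ channels in total, and widths at most $M=O(\sqrt B)$.

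For the vanilla cover, place $O(B)$ layers of width $M$, with $7\times7$ kernels, at each of the $S+1$ resolutions. Use a first layer to store the positive and negative parts of the image, and set unneeded layers to the identity. The size is $O(B^2S)$.

For the block cover, use a trunk of $2M$ channels. The first layer and the $S$ stride-2 layers are ordinary convolutions, each with $O(B)$ weights. At each resolution, place $O(B)$ residual blocks
$$x\mapsto x+\mathrm{conv}_{1\times1}\bigl[\mathrm{conv}_{7\times7}\,x\bigr]_+$$
with one hidden channel. Each has $O(M)$ weights.

Such a block can write one channel of the next feature map into an empty trunk channel, erase one nonnegative trunk channel, or do nothing. A stride-1 layer is simulated by writing its $m_t$ outputs and then erasing its $m_{t-1}$ inputs. So $O(B)$ blocks per resolution suffice, and the size is $O(B^{3/2}S)$. This proves (b). ∎
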